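# A Characterization of Harmless Errors in Choice Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortments are computed from a choice model, and the model is usually wrong. Some errors do not matter: Blanchet, Gallego and Goyal observed that the optimal assortment of a Markov chain choice model is unaffected by its arrival probabilities. We ask which errors are harmless in a general model, and whether the Markov chain is special in this respect. We answer both questions for all regular models in which dropping a product loses some sales. The worst-case revenue loss from planning with a wrong model is bounded above and below by multiples of one quantity, the error in its diversion ratios. In particular, two such models have the same optimal assortments for all revenues if and only if they have the same diversion ratios. Every model has a canonical partition of its products into nests, and the harmless errors are exactly the changes in the arrival probabilities of these nests. The same partition is the finest one over which local search is exact. It follows that the Markov chain model is the only model in which a customer's first choice is worthless to the seller, and the only one in which every locally optimal assortment is optimal.

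*Key words:* choice modeling; assortment optimization; model misspecification; diversion ratios

## 1. Introduction

A retailer who decides which products to carry must predict how customers react when their favorite product is missing. The usual approach is to fit a choice model and maximize the revenue that it predicts. Tractability limits the models that can be used, so the fitted model typically differs from the true one. The standard justification is that a model with nearly correct choice probabilities gives a nearly optimal assortment.

Correct probabilities are not necessary, however. In the Markov chain model of Blanchet et al. (2016), a customer arrives at a product and moves according to a transition matrix until she finds an offered product or leaves. They show that the optimal assortment can be computed without the arrival probabilities. A planner can therefore be wrong about every market share and still make the right decision at every revenue vector.

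This observation raises a general question. *Given a choice model, for which true models are all of its recommendations correct, and what determines the loss when they are not?*

### 1.1. Our Contributions

Blanchet et al. (2016) obtain their transition probabilities by dropping one product from the full assortment and recording where its customers go. The same calculation at an arbitrary assortment gives the *diversion ratios* of a model. We show that these ratios are precisely the information that unconstrained assortment optimization uses.

**Bounds on the Revenue Loss.** Let $D$ be the largest error made when the planner's diversion ratios are applied to the true sales to forecast the effect of dropping one product. For $n$ products with revenues in $[0,1]$, we prove
$$\frac{\delta}{2}\,D\;\le\;\text{worst-case revenue loss}\;\le\;3n^2D,$$
where $\delta$ is the planner's smallest diversion ratio to the no-purchase alternative. The true model is arbitrary, and its market shares need not resemble the planner's.

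The upper bound requires an argument even when $D=0$. Diversion ratios immediately determine the local optima. But a general model can have many local optima, and comparing two of them appears to require market shares.

**All Harmless Errors.** Two products *commute* if diverting customers away from both gives the same result in either order. We call the connected components of the noncommuting pairs *nests*. A model makes no mistakes exactly when the truth differs from it only in the arrival probabilities of its nests. For a nested logit model, we recover the usual nests, apart from those that are already Markovian. Almost every mixture of multinomial logit (MNL) models has a single nest, so its optimal assortments determine it up to market size.

**Characterization of the Markov Chain Model.** All nests are singletons if and only if the model is a Markov chain model. One consequence concerns two customer populations whose first-choice probabilities have pairwise distinct ratios. If they share an optimal assortment at every revenue vector, then both follow Markov chain models with the same transition matrix.

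**Assortment Optimization.** Local search over the parts of a partition is exact for all revenues if and only if the partition splits no nest. In that case it converges geometrically. In particular, adding or dropping one product at a time is exact only for Markov chain models.

### 1.2. Related Work

The closest work is Blanchet et al. (2016). Besides the invariance to arrival probabilities, they bound the revenue loss of their approximation through its error in choice probabilities. Feldman and Topaloglu (2017) and Désir et al. (2020) develop the optimization theory of the model. Gallego and Lu (2021) prove that its local optima are global, and El Housni et al. (2025) use the invariance to optimize across product categories. These papers derive properties from the Markov assumption. To our knowledge, the converses proved here are new, as is the two-sided bound for general models.

Berbeglia (2016) shows that Markov chain models are random utility models. Ma (2023) and Li and Udwani (2022) show that a nested logit model need not be a Markov chain model, and Section 4.2 determines exactly when it is. Nip et al. (2017) study misspecified assortment models numerically, and Sturt (2021) optimizes against all ranking models consistent with data. Gallego and Berbeglia (2021) bound how large the value of personalization can be, whereas we determine when it is zero. The distinction between prediction error and decision error is central to Elmachtoub and Grigas (2022). Diversion ratios are standard in industrial organization (Conlon and Mortimer 2021).

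Section 4 has geometric precedents. Deformations of a polytope that keep its edge directions go back to Shephard (1963) and McMullen (1973). Castillo et al. (2022) show that they form a simplicial cone for combinatorial products of simplices. We borrow the classical observation that a nonplanar quadrilateral is determined, up to translation and scale, by its edge directions. It also underlies the theory of parallel nets (Bobenko and Suris 2008).

**Outline.** Section 2 sets up the model, and Section 3 proves the bounds on the loss. Section 4 introduces nests and characterizes the Markov chain model. Section 5 treats local search.

## 2. Diversion Ratios and Revenue Loss

Let $\mathcal N=\{1,\dots,n\}$ be the products, let $0$ be the no-purchase alternative, and put $S_+=S\cup\{0\}$. We write $S+i$ and $S-i$ for adding and dropping a product, and $x^\pm=\max(\pm x,0)$.

A *choice model* $\pi$ gives a probability distribution $(\pi_j(S))_{j\in S_+}$ for each $S\subseteq\mathcal N$. The vector $\pi(S)$ lists the probabilities of the products only, with zeros outside $S$. For revenues $r$, the expected revenue is $R_\pi(S)=r\cdot\pi(S)$. The model is *regular* if $\pi_j(S-i)\ge\pi_j(S)$ for all $i\in S$ and $j\in(S-i)_+$.

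A *Markov chain model* consists of an arrival distribution and a Markov chain on $\mathcal N_+$ that reaches $0$ from every state. In it, $\pi_j(S)$ is the probability that the first state visited in $S_+$ is $j$.

Throughout, $\pi$ is the planner's model and satisfies the following assumption.

**Assumption 2.1.** *The model $\pi$ is regular, and $\pi_0(S-i)>\pi_0(S)$ for all $i\in S\subseteq\mathcal N$.*

This holds for MNL, mixtures of MNL, probit, and any distribution over preference lists with full support. It also holds for Markov chain models with positive arrival and exit probabilities at every product. It implies $\pi_i(S)>0$ for $i\in S$.

Put $\lambda_i=\pi_i(\mathcal N)$, and define the diversion ratios
$$\rho_{ij}(S)=\frac{\pi_j(S-i)-\pi_j(S)}{\pi_i(S)},\qquad i\in S,\ j\in(S-i)_+. \tag{2.1}$$
They are nonnegative and sum to one over $j$. Let $\delta=\min_{S,\,i\in S}\rho_{i0}(S)>0$. The approximation of Blanchet et al. (2016) is the Markov chain model with parameters $\lambda$ and $\rho(\mathcal N)$.

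### 2.1. Loss and Forecast Error

Let $q$ be the true model, which can be any choice model. Define
$$\mathsf{Loss}(\pi,q)=\sup_{r\in[0,1]^n}\ \max_{S^*\in\arg\max R_\pi}\ \Big(\max_S R_q(S)-R_q(S^*)\Big). \tag{2.2}$$

Suppose the planner observes the true sales at $S$ and uses (2.1) to forecast the sales at $S-i$. The error for product $j\in S-i$, and the largest total error, are
$$\varepsilon_{ij}(S)=q_j(S-i)-q_j(S)-q_i(S)\rho_{ij}(S),\qquad D=\max_{S,\,i\in S}\sum_{j\in S-i}|\varepsilon_{ij}(S)|. \tag{2.3}$$
When $q_i(S)>0$, the error $\varepsilon_{ij}(S)$ is $q_i(S)$ times the difference between the true and assumed diversion ratios.

### 2.2. Basic Identities

The *margin* of $i\in S$ is $m_i(S)=r_i-\sum_{j\in S-i}\rho_{ij}(S)r_j$. It lies in $[-1,1]$ when $r\in[0,1]^n$. From the definitions,
$$\begin{aligned}R_\pi(S)-R_\pi(S-i)&=\pi_i(S)\,m_i(S),\\ R_q(S)-R_q(S-i)&=q_i(S)\,m_i(S)-\sum_{j\in S-i}r_j\varepsilon_{ij}(S).\end{aligned}\tag{2.4}$$

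Let $f=q-t\pi$ for a real number $t$. For distinct $i,j\in W$,
$$f_j(W-i)=f_j(W)+\rho_{ij}(W)f_i(W)+\varepsilon_{ij}(W). \tag{2.5}$$
The error term does not depend on $t$. Put $a=\rho_{ij}(W)$ and $b=\rho_{ji}(W)$, so that $ab<1$. Eliminating $f_i(W)$ between (2.5) and the same identity with $i,j$ exchanged gives
$$f_j(W-i)=(1-ab)f_j(W)+a f_i(W-j)+\varepsilon_{ij}(W)-a\,\varepsilon_{ji}(W). \tag{2.6}$$

## 3. General Choice Models

### 3.1. Bounds on the Revenue Loss

**Theorem 3.1.** *For every $\pi$ satisfying Assumption 2.1 and every choice model $q$,*
$$\frac{\delta}{2}\,D\le\mathsf{Loss}(\pi,q)\le 3n^2D.$$
*If $q$ is regular, the lower bound holds even when ties in (2.2) are broken in the planner's favor.*

To see the idea of the upper bound, take $D=0$ and walk from any assortment to the planner's optimum, one product at a time. By (2.4), each true change in revenue is the predicted change multiplied by $q_i/\pi_i$. The walk may have to lose revenue along the way, and these multipliers could magnify the losses more than the gains.

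We show that the steps can be ordered so that the multipliers never decrease. The true gain is then a nonnegative combination of predicted gains over final segments of the walk, each of which is nonnegative. The following lemma is a version of this ordering that tolerates errors.

**Lemma 3.1.** *Let $S,S'\subseteq\mathcal N$ and $\ell=|S\triangle S'|\ge1$. There are assortments $S=U_0,U_1,\dots,U_\ell=S'$, with $U_{k-1}\triangle U_k=\{i_k\}$, and numbers $0\le t_1\le\dots\le t_\ell$ such that*
$$|q_{i_k}(V_k)-t_k\pi_{i_k}(V_k)|\le(3\ell-1)D\qquad\text{for all }k,$$
*where $V_k=U_{k-1}\cup U_k$.*

Appendix A contains the proof. For the lower bound, we choose revenues that settle the decision for all but a few products.

**Lemma 3.2.** *Let $T\subseteq W$ and $r\in[0,1]^n$, with $r_j>1-\delta$ on $T$ and $r_j=0$ outside $W$. Then every assortment $U$ satisfies*
$$R_\pi(U)\le R_\pi(U\cap W)\le R_\pi((U\cap W)\cup T),$$
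*and the second inequality is strict unless $T\subseteq U$.*

*Proof.* At every assortment, products outside $W$ have nonpositive margins and products in $T$ have positive margins. Apply (2.4). $\square$

*Proof of Theorem 3.1.* Fix $r\in[0,1]^n$, a maximizer $S^*$ of $R_\pi$, and any $S\ne S^*$. Apply Lemma 3.1 with $S'=S^*$. By (2.4),
$$R_q(U_k)-R_q(U_{k-1})\ge t_k\big(R_\pi(U_k)-R_\pi(U_{k-1})\big)-3\ell D.$$
With $t_0=0$, summation by parts gives
$$\sum_{k=1}^{\ell}t_k\big(R_\pi(U_k)-R_\pi(U_{k-1})\big)=\sum_{k=1}^{\ell}(t_k-t_{k-1})\big(R_\pi(U_\ell)-R_\pi(U_{k-1})\big). \tag{3.1}$$
Every term on the right is nonnegative because $U_\ell=S^*$. Hence $R_q(S)-R_q(S^*)\le3\ell^2D\le 3n^2D$.

For the lower bound, assume $D>0$. Let $(S,i)$ attain $D$, and put $T=S-i$. Set $r=0$ outside $S$, take $r_T\in(1-\delta,1]^T$, and choose $r_i\in[0,1-\delta]$ so that $m_i(S)=0$. By Lemma 3.2, both $S$ and $T$ maximize $R_\pi$. By (2.4),
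$$R_q(T)-R_q(S)=h:=\sum_{j\in T}r_j\varepsilon_{ij}(S).$$
As $r_T$ varies, $h$ ranges over an interval of length $\delta D$. Thus $\sup|h|\ge\delta D/2$, which proves the bound.

Finally, suppose $q$ is regular. If $h>0$, raise $r_i$ slightly. If $h<0$, lower it slightly. The latter is possible because $r_i=0$ would imply $R_q(T)\ge R_q(S)$. By Lemma 3.2, for every maximizer $U$ of $R_\pi$, the set $U\cap S$ is now whichever of $S,T$ is worse under $q$. Regularity gives $R_q(U)\le R_q(U\cap S)$. Letting the perturbation vanish completes the proof. $\square$

**Corollary 3.1.** *For two models satisfying Assumption 2.1, the following are equivalent: (i) they have a common optimal assortment for every $r\ge0$; (ii) they have the same optimal assortments for every $r\ge0$; (iii) they have the same diversion ratios.*

*Proof.* The last statement of Theorem 3.1 shows that (i) implies (iii). The upper bound, applied in both directions, shows that (iii) implies (ii). Clearly (ii) implies (i). $\square$

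The approximation of Blanchet et al. (2016) matches the true sales at the full assortment. For any model with this property, good decisions force good predictions.

**Corollary 3.2.** *If $\pi(\mathcal N)=q(\mathcal N)$, then for every $S$,*
$$\|q(S)-\pi(S)\|_1\le\frac{2(n-|S|)}{\delta}\,\mathsf{Loss}(\pi,q).$$

*Proof.* By (2.5) with $t=1$, each dropped product increases the left side by at most $D$. Apply Theorem 3.1. $\square$

### 3.2. Tightness of the Bounds

**The lower bound is tight within a factor of three.** Let $\pi$ be the MNL model with three products of weight $1$ and no-purchase weight $u\in(0,1]$. Then $\delta=u/(u+2)\ge u/3$. Let $q$ agree with $\pi$, except that at $\{1,2\}$ a probability $\eta=1/12$ is moved from product 2 to product 1. This model is regular, and $D\ge2\eta$.

Put $x=|r_1-r_2|$. The two revenue functions differ only at $\{1,2\}$, and there by $\eta x$. Dropping the cheaper product shows that $R_\pi(\{1,2\})$ is at least $(x-u)^+/3$ below the maximum of $R_\pi$. If the planner chooses $\{1,2\}$, then $x\le u$ and the loss is at most $\eta u$. Otherwise it is at most $(\eta x-(x-u)^+/3)^+\le\eta u$. Hence $\mathsf{Loss}(\pi,q)\le\frac32\delta D$.

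**The upper bound must grow with $n$.** Let $\pi_i(S)=1/n$ for $i\in S$, which is a Markov chain model. Let $q_i=\pi_i$ for $1\le i<n$, and let $q_n(S)=1/n+(n-|S|)/(2n)$ when $n\in S$. Then $D=1/(2n)$. If $r_n=1$ and all other revenues vanish, $\mathcal N$ maximizes $R_\pi$ and loses $(n-1)D$ under $q$. Corollary 5.2 shows that this is essentially the worst case for Markov chain models.

## 4. Nests and the Markov Chain Model

We now find all $q$ with $\mathsf{Loss}(\pi,q)=0$. For $i\in U$, let $P_{U,i}:\mathbb R^U\to\mathbb R^{U-i}$ be the forecast map
$$(P_{U,i}x)_j=x_j+x_i\rho_{ij}(U).$$
A family of vectors $f(U)\in\mathbb R^U$, $U\subseteq\mathcal N$, is *compatible* if $f(U-i)=P_{U,i}f(U)$ for all $i\in U$.

Compatible families form a vector space containing $\pi$. They satisfy (2.5), (2.6) and the revenue identity (2.4) with no error terms. By Theorem 3.1, a choice model $q$ has zero loss exactly when it is compatible.

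A compatible family is determined by its *weights* $c_i=f_i(\mathcal N)/\lambda_i$. Not all weights need occur, because different orders of dropping products must give the same answer. For distinct $i,j\in W$, define
$$\kappa^{ij}_k(W)=\rho_{ik}(W)+\rho_{ij}(W)\rho_{jk}(W-i)-\rho_{ik}(W-j),\qquad k\in W-i-j.$$
Expanding the two orders gives
$$P_{W-i,j}P_{W,i}\,x-P_{W-j,i}P_{W,j}\,x=x_i\kappa^{ij}(W)-x_j\kappa^{ji}(W).$$
This vanishes at $x=\pi(W)$, so $\pi_i(W)\kappa^{ij}(W)=\pi_j(W)\kappa^{ji}(W)$. Therefore
$$P_{W-i,j}P_{W,i}\,x-P_{W-j,i}P_{W,j}\,x=\Big(\frac{x_i}{\pi_i(W)}-\frac{x_j}{\pi_j(W)}\Big)\pi_i(W)\kappa^{ij}(W). \tag{4.1}$$

We say that $i$ and $j$ *commute at $W$* if $\kappa^{ij}(W)=0$. This relation is symmetric. Join two products if they fail to commute at some assortment. The *nests* of $\pi$ are the connected components of the resulting graph.

### 4.1. All Harmless Errors

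**Theorem 4.1.** *A compatible family with weights $c$ exists if and only if $c$ is constant on every nest. For a nest $B$, let $\pi^B$ be the compatible family with weight $1/\sum_{i\in B}\lambda_i$ on $B$ and zero elsewhere. Then $\pi^B$ is a regular choice model, and $\mathsf{Loss}(\pi,q)=0$ if and only if*
$$q(S)=\sum_B\theta_B\,\pi^B(S)\quad\text{for all }S,\qquad\text{where }\theta_B\ge0,\ \ \sum_B\theta_B\le1. \tag{4.2}$$

The model $\pi^B$ describes customers who arrive in nest $B$, and $\theta_B$ is the arrival probability of that nest.

The condition that (4.1) imposes at a small assortment can involve many weights. The next lemma shows that, taken together, these conditions reduce to equalities between weights. For $A\subseteq\mathcal N$ with $|A|\ge2$, let $G_A$ be the graph on $A$ in which $i,j$ are adjacent when they commute at $(\mathcal N\setminus A)+i+j$. Call $A$ *tied* if $G_A$ is disconnected.

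**Lemma 4.1.** *A compatible family with weights $c$ exists if and only if $c$ is constant on every tied set.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* Let $\mathcal Q$ be the finest partition that splits no tied set. The complement of a disconnected graph is connected, so every tied set lies in a nest. Thus $\mathcal Q$ refines the partition into nests.

Conversely, let $i,j$ lie in different parts of $\mathcal Q$. We show by induction on $n$ that they commute at every $W$ containing both. They commute at $\mathcal N$, because $\{i,j\}$ is not tied.

For $W\ne\mathcal N$, pick $k\notin W$. After exchanging $i$ and $j$ if necessary, the part $B$ containing $i$ does not contain $k$. Lemma 4.1 gives a compatible $f$ with weight one on $B$ and zero elsewhere. Since $f_k(\mathcal N)=0$, we have $f_i(\mathcal N-k)>0=f_j(\mathcal N-k)$. Restrict both $\pi$ and $f$ to subsets of $\mathcal N-k$. By Lemma 4.1, the products $i,j$ lie in different parts of the corresponding partition for this smaller model. By induction, they commute at $W$.

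Hence $\mathcal Q$ is the partition into nests, which proves the first statement. On nonnegative vectors, the forecast maps do not decrease any remaining entry and do not increase the total. So each $\pi^B$ is a regular choice model. These models are a basis of the compatible families, and evaluation at $\mathcal N$ gives the conditions on $\theta$. $\square$

Theorem 4.1 also determines when personalization is worthless. Suppose $\pi$ is a mixture of customer segments with positive probabilities. If one assortment is optimal for all segments, then every maximizer of $R_\pi$ is optimal for all of them. Thus personalization has no value at any $r\ge0$ exactly when every segment has the form (4.2).

**Theorem 4.2.** *Under Assumption 2.1, the following are equivalent.*

- *(a) $\pi$ is a Markov chain model.*
- *(b) Every nest is a singleton.*
- *(c) Some choice model $q$ has $\mathsf{Loss}(\pi,q)=0$ and pairwise distinct ratios $q_i(\mathcal N)/\lambda_i$.*
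- *(d) $\pi$ is induced by a distribution over preference lists under which, for every $r\ge0$, observing the customer's first choice before choosing the assortment has no value.*

*In this case, the models $q$ with zero loss are exactly the Markov chain models with transition matrix $\rho(\mathcal N)$.*

*Proof.* Assume (a). When $i$ is dropped from $S$, the customers who stopped at $i$ continue from there. By the strong Markov property, their destinations do not depend on the arrival distribution. Thus the same chain with any arrival distribution is compatible, which gives (c). Listing alternatives in order of first visit, as in Berbeglia (2016), gives a distribution over preference lists. Its segment with first choice $i$ is the chain started at $i$, so (d) holds too.

Statement (c) implies (b) by Theorem 4.1. Under (d), the segment with first choice $i$ is compatible, and its only nonzero weight is at $i$. So (d) also implies (b).

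Assume (b), put $h^i=\pi^{\{i\}}$, and let $\mathbf e_i$ be the $i$th unit vector. Dropping a product with a zero entry changes nothing, so $h^i(S)=\mathbf e_i$ for $i\in S$. The compatible family $h^i-\sum_{j\in\mathcal N-i}\rho_{ij}(\mathcal N)h^j$ vanishes at $\mathcal N-i$, and hence at all its subsets. Thus
$$h^i(S)=\sum_{j\in\mathcal N-i}\rho_{ij}(\mathcal N)\,h^j(S)\qquad(i\notin S).$$
These are the equations for the absorption probabilities of the chain $\rho(\mathcal N)$. Their solution is unique because the row sums over products are at most $1-\delta$. Since $\pi(S)=\sum_i\lambda_ih^i(S)$, statement (a) follows. The final assertion follows from (4.2). $\square$

### 4.2. Examples

**Nested logit.** Partition the products into groups $G$ with parameters $\gamma_G\in(0,1]$, and give each product a weight $v_j>0$. Write $v(A)=\sum_{j\in A}v_j$. For $j\in S\cap G$, let
$$y_j(S)=v_j\,v(S\cap G)^{\gamma_G-1},\qquad\pi_j(S)=\frac{y_j(S)}{1+\sum_{k\in S}y_k(S)},$$
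and put $y_j(S)=0$ for $j\notin S$. Assumption 2.1 holds. *Each group with $\gamma_G<1$ and at least three products is a nest, and all other nests are singletons.* In particular, the model is a Markov chain model exactly when it has no such group.

To prove this, put $d_i(U)=(\pi(U)-\pi(U-i))/\pi_i(U)$. In any model,
$$d_i(W)+\rho_{ij}(W)d_j(W-i)-d_i(W-j)=-\kappa^{ij}(W).$$
Coordinates $i$ and $j$ show that any linear relation among these three vectors has proportional coefficients. Hence $i,j$ commute at $W$ exactly when the sales vectors at $W$, $W-i$, $W-j$ and $W-i-j$ are affinely dependent. In nested logit, $(\pi_0(S),\pi(S))$ is proportional to $(1,y(S))$, so we may test the four vectors $y$ instead.

If $i,j$ lie in different groups, the coefficients $1,-1,-1,1$ give a dependence. If both lie in $G$, put $\psi(S)=v(S\cap G)^{1-\gamma_G}$. Coordinates $i,j$, together with the requirement that the coefficients sum to zero, force them to be proportional to
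$$\psi(W),\quad-\psi(W-i),\quad-\psi(W-j),\quad s:=\psi(W-i)+\psi(W-j)-\psi(W).$$
Coordinates outside $G$ impose no further condition. A third product of $W\cap G$ requires $s=\psi(W-i-j)$. This holds for $\gamma_G=1$ and fails for $\gamma_G<1$ by strict concavity.

**Mixture of MNL.** Let $n\ge3$. Take two equally likely segments with weights $(1,1,1,0)$ and $(0,1,1,2)$ on alternatives $0,1,2,3$, and zero weights elsewhere. Then
$$\kappa^{12}_3(\mathcal N)=\frac27+\frac37\cdot\frac25-\frac25=\frac2{35}.$$
For any fixed number $K\ge2$ of segments, $\kappa^{12}_3(\mathcal N)$ is therefore a nonzero rational function of the parameters. By symmetry, almost every such mixture has a single nest. Its only harmless error is to multiply all purchase probabilities by one constant.

**A Markov chain over groups.** Give each group $G$ its own choice model $\phi^G$ satisfying Assumption 2.1. A customer arrives at $G$ with probability $\Lambda_G>0$ and chooses according to $\phi^G$, independently at each visit. If she buys nothing, she moves between groups according to a matrix $Q$ with row sums below one, and leaves with the remaining probability.

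Let $\Phi(S)$ be the diagonal matrix of the no-purchase probabilities $\phi_0^G(S\cap G)$, and put $M(S)=(I-\Phi(S)Q)^{-1}$. The expected numbers of visits are $z(S)=\Lambda M(S)$. For $i\in S\cap G$,
$$\pi_i(S)=z_G(S)\phi^G_i(S\cap G),\qquad z(S-i)-z(S)=z(S)\big(\Phi(S-i)-\Phi(S)\big)QM(S-i).$$
It follows that Assumption 2.1 holds, and that $\pi(S-i)-\pi(S)$ is $z_G(S)$ times a vector independent of $\Lambda$. Every real vector $\Lambda$ thus gives a compatible family. Since $M(\mathcal N)$ is invertible, all weights that are constant on groups occur. By Theorem 4.1, every nest lies within a group. Models with small nests can therefore have arbitrary substitution patterns inside small groups.

## 5. Assortment Optimization by Local Search

Write $R=R_\pi$, and let $\mathcal P$ be a partition of $\mathcal N$. A *move* changes the assortment within one part of $\mathcal P$. A *local optimum* is an assortment that no move improves. Put
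$$\beta=\min_{S,\,i\in S}\big(\pi_0(S-i)-\pi_0(S)\big)\ge\delta\min_i\lambda_i.$$

**Theorem 5.1.** *Every local optimum is optimal, for every $r\ge0$, if and only if $\mathcal P$ splits no nest. In that case, for $\epsilon\in(0,1)$, repeatedly making the best move attains at least $1-\epsilon$ times the optimal revenue within $\lceil(2/\beta)\ln(1/\epsilon)\rceil$ moves.*

Finding the best move over the nests takes at most $\sum_B2^{|B|}$ revenue evaluations. Given the nests and a revenue oracle, this is a fully polynomial approximation scheme when the nests have size $O(\log n)$ and $1/\beta$ is polynomially bounded. The main step is the following lemma, which allows revenues of either sign.

**Lemma 5.1.** *Let $r\in\mathbb R^n$ and $S\subseteq\mathcal N$. If $F$ is minimal under inclusion among the sets with $R(S\triangle F)>R(S)$, then $F$ lies in one nest.*

*Proof.* Suppose $F$ meets two nests. Put $S'=S\triangle F$, and restrict the model to subsets of $W=S\cup S'$. Restriction can only split nests. By Theorem 4.1, the restricted model has a compatible family $f$ whose weights are not constant on $F$.

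Define $c_i(U)=f_i(U+i)/\pi_i(U+i)$. This ratio does not change when $i$ is added or dropped. For $j\ne i$, we claim that
$$\operatorname{sign}\big(c_j(U\triangle\{i\})-c_i(U)\big)=\operatorname{sign}\big(c_j(U)-c_i(U)\big). \tag{5.1}$$
We may assume $i\in U$ and, after subtracting a multiple of $\pi$, that $f_i(U)=0$. If $j\in U$, then (2.5) gives $f_j(U-i)=f_j(U)$. If $j\notin U$, then (2.6) gives $f_j(U-i+j)=(1-ab)f_j(U+j)$. This proves (5.1).

If the ratios $c_i(S')$, $i\in F$, were all equal, they would remain equal as we add products to reach $W$. This contradicts the choice of $f$. Subtracting a multiple of $\pi$, we may therefore assume that they include both a negative and a positive number.

Walk from $U_0=S'$ to $U_\ell=S$, always changing the remaining product of $F$ with the smallest current ratio. By (5.1), the ratios used satisfy $t_1\le\dots\le t_\ell$, and $t_1<0$. By (2.4) and (3.1),
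$$r\cdot\big(f(S)-f(S')\big)=t_1\big(R(S)-R(S')\big)+\sum_{k=2}^{\ell}(t_k-t_{k-1})\big(R(S)-R(U_{k-1})\big).$$
The first term is positive, and the others are nonnegative by the minimality of $F$. So the left side is positive. The same argument applied to $-f$ shows that it is negative, a contradiction. $\square$

*Proof of Theorem 5.1.* If $\mathcal P$ splits no nest, Lemma 5.1 shows that local optima are optimal for all $r\in\mathbb R^n$.

For the rate, fix $S$, and let $s_i=1$ on $S$ and $s_i=-1$ elsewhere. Under revenues $s$, adding a product of $S$ or dropping a product outside $S$ gains at least $\beta$, by (2.4). Hence
$$\beta\le s\cdot\big(\pi(S)-\pi(U)\big)\le2\qquad(U\ne S). \tag{5.2}$$
Let $\eta\ge0$ be the gain from the best move at $S$, allowing the empty move. By (5.2), $S$ is a local optimum for revenues $r+(\eta/\beta)s$, and hence optimal for them. Using (5.2) again gives $\max_UR(U)-R(S)\le2\eta/\beta$. Each move therefore multiplies the optimality gap by at most $1-\beta/2$. The initial gap is at most the optimal revenue, which gives the stated rate.

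Conversely, suppose $\mathcal P$ splits a nest. Then some $i,j$ in different parts fail to commute at some $W$. Put $T=W-i-j$. Choose $r_T\in(1-\delta,1]^T$ with $r_T\cdot\kappa^{ij}(W)\ne0$, and set $r=0$ outside $W$. Choose $r_i,r_j\in[0,1-\delta]$ so that $m_i(T+i)=m_j(T+j)=0$. By (2.4),
$$R(T)=R(T+i)=R(T+j),\qquad R(W)-R(T)=-\pi_i(W)\,r_T\cdot\kappa^{ij}(W)\ne0.$$
A move changes at most one of $i,j$. If $R(W)>R(T)$, Lemma 3.2 shows that $T$ is a local optimum that is not optimal. If $R(W)<R(T)$, raise $r_i$ slightly. Then Lemma 3.2 shows that $T+j$ is a local optimum, while $T+i$ is better. $\square$

Taking singleton parts and using Theorem 4.2 gives the following. The "if" direction is due to Gallego and Lu (2021).

**Corollary 5.1.** *Under Assumption 2.1, local search by single additions and deletions is exact for every $r\ge0$ if and only if $\pi$ is a Markov chain model.*

We also obtain a sharper form of Theorem 3.1 for a planner who uses a Markov chain.

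**Corollary 5.2.** *If $\pi$ is a Markov chain model satisfying Assumption 2.1, then $\mathsf{Loss}(\pi,q)\le nD$ for every $q$. The factor $n$ cannot be reduced below $n-1$.*

*Proof.* Let $S^*$ maximize $R$. By (5.2), an arbitrarily small perturbation of $r$ makes it the unique maximizer. By Lemma 5.1, any $U\ne S^*$ is then improved by changing one product of $U\triangle S^*$. There are finitely many paths, so letting the perturbation vanish gives, from any assortment, a path to $S^*$ of at most $n$ steps along which $R$ never decreases. By (2.4), each step lowers $R_q$ by at most $D$. The second example of Section 3.2 gives the last statement. $\square$

## 6. Concluding Remarks

For unconstrained assortment optimization, a choice model matters only through its diversion ratios. These ratios leave one arrival probability undetermined for each nest. The invariance found by Blanchet et al. (2016) is the extreme case of $n$ nests, and it characterizes their model.

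Constraints remove this freedom. Suppose a model with zero loss also always identifies the best single product. Then $q_i(\{i\})/\pi_i(\{i\})$ is constant in $i$, and (B.1) below makes $q(S)$ a fixed multiple of $\pi(S)$.

Two questions remain open. For general models, we have only shown that the best factor in the upper bound of Theorem 3.1 lies between $n-1$ and $3n^2$. Also, $D$ is a maximum over all assortments, and it would be useful to know for which families of models it can be estimated from few of them.

## References

Berbeglia, G. 2016. Discrete choice models based on random walks. *Operations Research Letters* **44**(2) 234–237.

Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* **64**(4) 886–905.

Bobenko, A.I., Y.B. Suris. 2008. *Discrete Differential Geometry: Integrable Structure*. American Mathematical Society.

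Castillo, F., J. Doolittle, B. Goeckner, M.S. Ross, L. Ying. 2022. Minkowski summands of cubes. *Bulletin of the London Mathematical Society* **54**.

Conlon, C., J.H. Mortimer. 2021. Empirical properties of diversion ratios. *RAND Journal of Economics* **52**(4) 693–726.

Désir, A., V. Goyal, D. Segev, C. Ye. 2020. Constrained assortment optimization under the Markov chain–based choice model. *Management Science* **66**(2) 698–721.

El Housni, O., S. Sun, R. Udwani. 2025. A Markovian approach for cross-category complementarity in choice modeling. arXiv:2508.18566.

Elmachtoub, A.N., P. Grigas. 2022. Smart "predict, then optimize". *Management Science* **68**(1) 9–26.

Feldman, J.B., H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Operations Research* **65**(5) 1322–1342.

Gallego, G., G. Berbeglia. 2021. Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861.

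Gallego, G., W. Lu. 2021. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. Working paper.

Li, S., R. Udwani. 2022. The non-Markovian nature of nested logit choice. SSRN 3420257.

Ma, W. 2023. When is assortment optimization optimal? *Management Science* **69**(4) 2088–2105.

McMullen, P. 1973. Representations of polytopes and polyhedral sets. *Geometriae Dedicata* **2** 83–99.

Nip, K., Z. Wang, Z. Wang. 2017. Assortment optimization under a single transition model. arXiv:1702.03700.

Shephard, G.C. 1963. Decomposable convex polyhedra. *Mathematika* **10** 89–95.

Sturt, B. 2021. The value of robust assortment optimization under ranking-based choice models. arXiv:2112.05010.

## Appendix A: Proof of Lemma 3.1

We first record two estimates for $f=q-t\pi$. Both hold for every $t$.

**Lemma A.1.** *For $Z\subseteq U$,*
$$\sum_{j\in U\setminus Z}\big(f_j(U\setminus Z)-f_j(U)\big)^+\le\sum_{i\in Z}f_i(U)^++|Z|D, \tag{A.1}$$
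*and the same holds with $-f$ in place of $f$. For $i\in U$ and $j\notin U$,*
$$f_j(U-i+j)^-\le f_j(U+j)^-+f_i(U)^-+2D. \tag{A.2}$$

*Proof.* We prove (A.1) by induction on $|Z|$, the empty case being trivial. Pick $i\in Z$, and put $h_j=(f_j(U-i)-f_j(U))^+$. By (2.5),
$$\sum_{j\in U-i}h_j\le f_i(U)^++D.$$
By the induction hypothesis for $Z-i\subseteq U-i$, the left side of (A.1) is at most
$$\sum_{j\in U\setminus Z}h_j+\sum_{j\in Z-i}\big(f_j(U)^++h_j\big)+(|Z|-1)D.$$
This gives (A.1), and the argument for $-f$ is identical. Inequality (A.2) follows from (2.6) with $W=U+j$, since $a$ and $1-ab$ lie in $[0,1]$. $\square$

*Proof of Lemma 3.1.* We build the path while increasing $t$ from zero. Each step is assigned the current value of $t$, and $f$ always denotes $q-t\pi$.

Let $U$ be the current assortment and $k$ the number of steps taken. The products still to be dropped are $X=U\setminus S'$, and those still to be added are $Y=S'\setminus U$. Thus $k+|X|+|Y|=\ell$.

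**Two thresholds.** Put $\sigma(U)=\min_{i\in X}q_i(U)/\pi_i(U)$. For an ordering $y_1,\dots,y_p$ of $Y$, let $W_s=U\cup\{y_s,\dots,y_p\}$ and $W_{p+1}=U$. Define
$$\tau(U)=\max_{\text{orderings of }Y}\ \min_{1\le s\le p}\frac{q_{y_s}(W_s)}{\pi_{y_s}(W_s)}.$$
Empty minima are infinite. So $t\le\tau(U)$ means that the products of $Y$ can be dropped from $U\cup Y$ one by one, each having a nonnegative entry of $f$ when it is dropped.

Take such an ordering and $j=y_h$. Start from $f_j(W_{h+1}+j)\ge0$, and apply (A.2) to the assortment $W_s$ and the product $y_s$ for $s=h+1,\dots,p$. This proves
$$t\le\tau(U)\quad\Longrightarrow\quad f_j(U+j)^-\le2(|Y|-1)D\quad\text{for all }j\in Y. \tag{A.3}$$

**Invariants.** We maintain
$$\sum_{i\in X}f_i(U)^-\le kD, \tag{A.4}$$
$$f_j(U+j)^-\le(k+2|Y|)D\quad\text{for all }j\in Y. \tag{A.5}$$
Both hold at the start, because $t=0$ and $q\ge0$.

While $U\ne S'$, the number $\min(\sigma(U),\tau(U))$ is finite. If $t$ is smaller, raise $t$ to this number. After such an increase, the left side of (A.4) is zero and (A.5) follows from (A.3). We may thus assume that $t\ge\min(\sigma(U),\tau(U))$ and that both invariants hold. There are two cases.

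**Case 1: $t<\tau(U)$.** Then $t\ge\sigma(U)$, so some $i\in X$ has $f_i(U)\le0$. Drop this product. By (A.4), $|f_i(U)|\le kD\le(3\ell-1)D$, as required.

Inequality (A.1) for $-f$ with $Z=\{i\}$ shows that the left side of (A.4) grows by at most $D$. For $j\in Y$, (A.2) and (A.3) give
$$f_j(U-i+j)^-\le2(|Y|-1)D+kD+2D=(k+2|Y|)D.$$
Both invariants therefore hold at $U-i$.

**Case 2: $t\ge\tau(U)$.** We select a batch of products to add. Starting from $U\cup Y$, drop products of $Y$ with strictly positive current entries of $f$ for as long as possible. This auxiliary procedure cannot drop all of $Y$, since that would give $t<\tau(U)$. It ends at $U\cup Z$, where
$$\emptyset\ne Z\subseteq Y,\qquad f_j(U\cup Z)\le0\ \ (j\in Z),\qquad t\le\tau(U\cup Z).$$

Extend the path from $U$ by adding the products of $Z$ in any order. Consider the step that adds $j$ and produces $V=U\cup Z'$, where $j\in Z'\subseteq Z$. Applying (A.1) to the removal of $Z\setminus Z'$ from $U\cup Z$ gives
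$$\sum_{i\in Z'}f_i(V)^+\le|Z\setminus Z'|\,D.$$
Applying it again to the removal of $Z'-j$ from $V$ gives
$$f_j(U+j)-f_j(V)\le|Z\setminus Z'|\,D+(|Z'|-1)D=(|Z|-1)D.$$
Together with (A.5), these inequalities yield
$$-(k+2|Y|+|Z|-1)D\le f_j(V)\le(|Z|-1)D.$$
Since $|Z|\le|Y|$ and $k+|Y|\le\ell$, we have $|f_j(V)|\le(3\ell-1)D$, as required.

It remains to check the invariants at $U\cup Z$. By (A.1),
$$\sum_{i\in X}f_i(U\cup Z)^-\le\sum_{i\in X}f_i(U)^-+\sum_{i\in X}\big(f_i(U)-f_i(U\cup Z)\big)^+\le(k+|Z|)D,$$
which is (A.4). Invariant (A.5) follows from (A.3), because $t\le\tau(U\cup Z)$.

Each case makes at least one step toward $S'$, and $t$ never decreases. The construction therefore ends with the required path. $\square$

## Appendix B: Proof of Lemma 4.1

We start with an observation. Let $g$ be compatible, let $A\subseteq\mathcal N$, and put $T=\mathcal N\setminus A$. Then
$$g_i(T+i)=0\ \text{ for all }i\in A\quad\Longrightarrow\quad g_i(\mathcal N)=0\ \text{ for all }i\in A. \tag{B.1}$$
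Indeed, we show by induction on $|A'|$ that $g_j(T\cup A')=0$ for $j\in A'\subseteq A$. The case $|A'|=1$ is the hypothesis. Otherwise, pick $i\in A'-j$ and put $W=T\cup A'$. Both $g_j(W-i)$ and $g_i(W-j)$ vanish by induction. So (2.6) gives $(1-ab)g_j(W)=0$, and $ab<1$.

**Necessity.** Let $f$ be compatible, let $A$ be tied, and put $T=\mathcal N\setminus A$. Suppose $i,j\in A$ do not commute at $W=T+i+j$. By (4.1), the ratios $f_i(W)/\pi_i(W)$ and $f_j(W)/\pi_j(W)$ have a common value $t$. Applying (2.5) to $f-t\pi$ gives
$$\frac{f_i(T+i)}{\pi_i(T+i)}=t=\frac{f_j(T+j)}{\pi_j(T+j)}.$$
The complement of $G_A$ is connected, so this ratio has the same value $t$ for all $i\in A$. By (B.1) for $g=f-t\pi$, all weights on $A$ equal $t$.

**Sufficiency.** Let $c$ be constant on every tied set, and put $f_i(\mathcal N)=c_i\lambda_i$. We define $f(T)$ in order of decreasing $|T|$. Suppose that $f$ is defined on all strict supersets of $T$ and satisfies the compatibility equations among them.

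Put $A=\mathcal N\setminus T$ and $x^i=P_{T+i,i}f(T+i)$ for $i\in A$. It suffices to show that these vectors coincide, since we can then define $f(T)$ as their common value. This is trivial if $|A|=1$. For distinct $i,j\in A$ and $W=T+i+j$, equation (4.1) gives
$$x^j-x^i=\Big(\frac{f_i(W)}{\pi_i(W)}-\frac{f_j(W)}{\pi_j(W)}\Big)\pi_i(W)\kappa^{ij}(W).$$

If $A$ is not tied, the right side vanishes along every edge of the connected graph $G_A$, so all $x^i$ coincide.

If $A$ is tied, then $c$ has a constant value $t$ on $A$. The entries of $f(\mathcal N)-t\pi(\mathcal N)$ on $A$ are zero, and they stay zero as products of $A$ are dropped. Both ratios in the display therefore equal $t$, and again all $x^i$ coincide. $\square$
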